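# On the Dual Problem of Minimizing Maximum Lateness in Flow Shops and Job Shops and the Limits of Its Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** On one machine with release dates, the optimal maximum lateness can be bounded from below in polynomial time with an error of at most $p_{\max}$, the length of the longest operation. We study how large this error must be in non-preemptive shops with $n$ jobs, release dates, due dates, and a fixed set of machines and routes, where a job may use any contiguous part of a route. We formulate a polynomially solvable dual problem. From its solution, we construct a schedule within $O(\log n)\,p_{\max}$ of the dual value if the routes form no cycle, and within $O(\sqrt n)\,p_{\max}$ otherwise. We then prove limits that apply to every polynomially computable bound. Unless P = NP, the error $n^{1/2-\varepsilon}p_{\max}$ is impossible whenever the routes form a cycle, and the error $O(p_{\max})$ is impossible already in the two-machine flow shop. Under the Exponential Time Hypothesis, the error $o(\log n/\log\log n)\,p_{\max}$ is impossible in flow shops with at least four machines.

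**Keywords:** flow shop; job shop; maximum lateness; dual problem; absolute error; hardness of approximation

**MSC:** 90B35; 68Q17; 68W25

## 1. Introduction

A set $N=\{1,\dots,n\}$ of jobs, $n\ge2$, is to be processed on machines $M_1,\dots,M_m$. Job $j$ has a release date $r_j\ge0$, a due date $d_j$ and a sequence of operations, each with a prescribed machine and a positive length. All data are rational. A machine handles one operation at a time, preemption is not allowed, and different machines may process the jobs in different orders. With $C_j$ the completion time of job $j$, the aim is to minimize

$$L_{\max}=\max_{j\in N}\,(C_j-d_j).$$

We write $L^*$ for the optimal value and $p=p_{\max}$ for the largest length of an operation.

The *route* of a job is the sequence of its machines; consecutive machines on a route are different. A *shop* is given by a fixed finite set of admissible routes, which contains every non-empty contiguous part of each of its routes. Its *routing graph* has an arc from one machine to another if the second directly follows the first on some route. We denote by $\ell$ the largest number of operations on a route. Constants in $O(\cdot)$ may depend on $m$ and $\ell$. In the flow shop $Fm\mid r_j\mid L_{\max}$, all jobs have the route $(M_1,\dots,M_m)$.

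Lazarev, Pravdivets and Werner [1] studied a dual of the single-machine problem, obtained by exchanging a minimum and a maximum. This dual is polynomially solvable although the original problem is strongly NP-hard. They proposed it for branch and bound and for estimating the error of approximate solutions, and they asked for the phenomenon to be examined in other scheduling problems. Both uses depend on how close the dual value is to the optimum. We therefore ask how close *any* polynomially solvable dual of a shop problem can be.

An *estimate with error $f(n)$* is a polynomial-time algorithm that returns a number within $f(n)\,p$ of $L^*$. This covers lower bounds as well as approximation algorithms. Table 1 shows our results. ETH denotes the Exponential Time Hypothesis [2], which implies that 3-SAT with $v$ variables cannot be decided in time $2^{o(v)}$.

**Table 1.** Errors of estimates, in units of $p_{\max}$. The first row is classical.

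| Routing graph | Achievable | Not achievable |
|---|---|---|
| No arc | $1$ | |
| Acyclic with an arc; also $F2$, $F3$ | $O(\log n)$ | $O(1)$ if P ≠ NP; $o(\sqrt{\log n/\log\log n})$ under ETH |
| Acyclic with $\ell\ge4$; also $Fm$, $m\ge4$ | $O(\log n)$ | $o(\log n/\log\log n)$ under ETH |
| Contains a cycle | $O(\sqrt n)$ | $n^{1/2-\varepsilon}$ if P ≠ NP |

The last row includes the two-machine job shop with at most two operations per job. The upper bounds extend to arbitrary non-decreasing penalties.

Errors independent of $n$ are known in two situations. With release and due dates but one operation per job, Jackson's rule has an absolute error of at most $p$ on one machine [3] and at most $2p$ on identical machines [4]. With several operations per job but no dates, compact vector summation gives a makespan within $O(p)$ of the largest machine load [5,6]. By Table 1, these two results have no common generalization unless P = NP.

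The error of the fluid method in [7] grows with the number of job types. The approximation schemes for a fixed number of machines [8,9] allow an error proportional to the length of the schedule, which can be of order $np$. The inapproximability results in [10,11] let the number of machines or the length of the routes grow. For a fixed shop with dates, we know of no earlier result that excludes an error $O(p)$.

Several ideas below come from other work. Our rounding adapts the methods of Beck and Fiala [12], Karmarkar and Karp [13], and Bansal and Kulkarni [14]. Rosén and Tsirkin [15] showed that packets injected into a network at full rate may admit no schedule with bounded delays. This is the closest precursor of our result for cycles, but it is not a complexity bound. Our two-machine construction uses the idea behind the $\Omega(\sqrt{\log n})$ bound for balancing plane vectors along the paths of a tree [16]. The four-machine construction was suggested by Hoffman's tree example in discrepancy theory (see [17]) and by the lower bound for three permutations [18]. The main new contributions are the hardness results.

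Section 2 presents the dual problem and the upper bounds. Section 3 treats routes that form a cycle, and Section 4 treats flow shops. Section 5 lists the remaining gaps.

## 2. The Dual Problem

In this section, job $j$ has a non-decreasing penalty function $\varphi_j:\mathbb R\to\mathbb R$ that can be evaluated in polynomial time. Let $\mu^*$ be the minimum of $\max_j\varphi_j(C_j)$ over all schedules. Put

$$G=\{r_j+ap:\ j\in N,\ a=0,1,\dots,\ell n\}.$$

A *plan* for job $j$ gives each of its operations a *target* in $G$, so that the targets are at least $r_j$ and do not decrease along the job. The penalty of a plan is the value of $\varphi_j$ at its last target. Each job has polynomially many plans.

A *selection* $\sigma$ chooses one plan for each job, and $\varphi(\sigma)$ is the largest penalty of these plans. Let $W_h(s,t)$ be the total length of the operations on $M_h$ with targets in $[s,t]$. We consider the inequalities

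$$W_h(s,t)\le t-s+2p\qquad(h=1,\dots,m;\ s,t\in G,\ s\le t).\tag{1}$$

They imply the same inequalities for all real $s\le t$.

For a vector $u\ge0$ of multipliers, let $\Pi(u)$ be the set of selections that satisfy the $u$-weighted sum of the inequalities (1). Our dual problem, a surrogate dual in the sense of [19], is to find

$$\nu^*=\max_{u\ge0}\ \min_{\sigma\in\Pi(u)}\varphi(\sigma).\tag{2}$$

A *fractional selection* has a non-negative variable for every plan, subject to the *job equations*: the variables of each job sum to 1. The quantities $W_h(s,t)$ extend linearly to fractional selections.

**Lemma 1.** *We have $\nu^*\le\mu^*$. In polynomial time, one can find $\nu^*$ and a fractional selection that satisfies (1) and uses only plans of penalty at most $\nu^*$.*

**Proof.** Take an optimal schedule in which every operation starts as early as the processing orders allow. Each starting time is a release date plus a sum of lengths of distinct operations. Rounding it down to $G$ therefore decreases it by less than $p$. The rounded times form a selection of penalty at most $\mu^*$. An operation with a target in $[s,t]$ is processed within $[s,t+2p]$, so this selection satisfies (1). It lies in every $\Pi(u)$, and hence $\nu^*\le\mu^*$.

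Fix a number $y$. The fractional selections that use only plans of penalty at most $y$ form the convex hull of the selections with $\varphi(\sigma)\le y$. By Farkas' lemma, this polytope contains a solution of (1) if and only if, for every $u\ge0$, one of its vertices lies in $\Pi(u)$. The latter condition says that $\nu^*\le y$. It thus suffices to solve one linear program for each value $y$ that occurs as the penalty of a plan. □

**Lemma 2.** *Each of the following can be found in polynomial time:*

*(a) a selection of penalty at most $\nu^*$ with $W_h(s,t)\le t-s+O(p\log n)$ for all $h$ and $s\le t$;*

*(b) for a given $H>0$, a selection of penalty at most $\nu^*$ in which, for every machine and every integer $b$, the operations with targets in $[bH,(b+1)H)$ have total length at most $H+(2\ell+2)p$.*

**Proof.** Start with the fractional selection of Lemma 1. A variable equal to 0 or 1 is never changed again. Let $v$ be the current number of fractional variables. A job that has one has at least two, so they occur in at most $v/2$ job equations.

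(a) For each machine, list the pairs consisting of a fractional variable and an operation of its plan on this machine, in the order of their targets. Cut the list into groups of $4\ell$ consecutive pairs and a shorter remainder. There are at most $v/4$ groups in total.

Consider the polytope of non-negative values of the $v$ variables that preserve the job equations and the load of every group. Move to a vertex, which has at most $3v/4$ non-zero coordinates. The pairs with targets in $[s,t]$ are consecutive in their list, so all but at most $8\ell$ of them make up whole groups. Thus $W_h(s,t)$ changes by at most $8\ell p$.

Initially $v$ is polynomial in $n$, so $O(\log n)$ repetitions make all variables integral. Each repetition multiplies their common denominator by an integer of polynomial length.

(b) Consider the load of each machine in each interval $[bH,(b+1)H)$. Call this load active if the coefficients of the fractional variables in it sum to more than $2\ell p$. Fewer than $v/2$ loads are active. We can therefore move the variables, preserving the job equations and the active loads, until one more variable is integral. Repeat this while $v>0$. A load changes by at most $2\ell p$ after it has become inactive, and initially it is at most $H+2p$. □

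**Lemma 3.** *Let the routing graph be acyclic. Suppose that the operations have rational targets, not necessarily in $G$, which respect the release dates and do not decrease along any job. If $W_h(s,t)\le t-s+D$ for all $h$ and all real $s\le t$, then one can construct a schedule in which every job is completed at most $mD$ after its last target.*

**Proof.** Number the machines so that the indices increase along every route. Machine $M_h$ processes its operations in the order of their targets. It starts an operation with target $t$ as early as possible, but not before $t+(h-1)D$.

Consider an operation with target $t$ on $M_h$. Among this operation and its predecessors on $M_h$, take the last one that starts at its earliest permitted time $s+(h-1)D$. From then on, the machine works without interruption on operations with targets in $[s,t]$. Our operation thus ends by

$$s+(h-1)D+W_h(s,t)\le t+hD.$$

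The next operation of the same job is not permitted to start before this time. Hence the schedule is feasible and has the stated property. □

For cyclic routes, we use Sevastyanov's theorem (see [6]): for a job shop without release dates, a schedule whose length exceeds the largest machine load by $O(m\ell^3p)$ can be found in polynomial time.

**Algorithm 1: Construction of a schedule from the solution of the dual problem**

1. Compute $\nu^*$ and the fractional selection of Lemma 1.
2. If the routing graph is acyclic, apply Lemma 2(a) and return the schedule of Lemma 3.
3. Otherwise, apply Lemma 2(b) with $H=\lceil\sqrt n\rceil p$. Let *batch* $b$ consist of the operations with targets in $[bH,(b+1)H)$.
4. If the total length of a batch is at most $H$, process its operations one after another, job by job. Schedule each other batch by Sevastyanov's theorem.
5. Run the non-empty batches in order. Start batch $b$ at time $(b+1)H$ or at the end of the preceding batch, whichever is later.

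All steps take polynomial time.

**Theorem 1.** *For every fixed shop, Algorithm 1 finds a schedule with*

$$\varphi_j(C_j-\Delta)\le\nu^*\le\mu^*\qquad\text{for all }j\in N,$$

*where $\Delta=O(p\log n)$ if the routing graph is acyclic and $\Delta=O(p\sqrt n)$ otherwise. In particular, for maximum lateness, $\nu^*\le L^*\le L_{\max}\le\nu^*+\Delta$.*

**Proof.** It suffices to show that every job ends at most $\Delta$ after its last target. In the acyclic case, this follows from Lemmas 2(a) and 3.

In the cyclic case, the operations of a job within one batch are consecutive, and the job is released before the batch starts. The schedule is therefore feasible. Every batch takes time at most $H+O(p)$. It can take more than $H$ only if its total length exceeds $H$, which holds for at most $\ell np/H\le\ell\sqrt n$ batches. Thus batch $b$ ends by $(b+2)H+O(p\sqrt n)$, while its targets are at least $bH$. □

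## 3. Shops Whose Routes Form a Cycle

A machine that is fed by another one cannot get ahead of it. Along a cycle, idle time is therefore passed back to the machine where it arose. This allows the losses in many copies of a hard instance to add up.

**Theorem 2.** *Fix a shop whose routing graph contains a cycle, and let $0<\varepsilon<1/2$. Unless P = NP, there is no estimate with error $n^{1/2-\varepsilon}$.*

**Proof.** Let $M_1\to\dots\to M_q\to M_1$ be a simple cycle, where $q\ge2$ and the index $q+1$ means 1. Only these machines are used.

We reduce from the strongly NP-complete problem 3-PARTITION [20]. Given integers $a_1,\dots,a_{3z}$ in $(B/4,B/2)$ with sum $zB$, it asks for a partition into $z$ sets of sum $B$. Let $R\ge B$ be an integer, and put $\Lambda=R+2B$ and $\eta=1/(2qz)$.

Starting at time 0, we divide the time axis into consecutive *phases* of two kinds.

- A *test* of $(M_h,M_{h+1})$ has length $\Lambda$. It has $\Lambda/\eta$ jobs with this route and both lengths equal to $\eta$. It also has $\Lambda$ single-operation jobs of length 1 on each other machine.
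- A *gap* has length $B$. It has $B$ single-operation jobs of length 1 on each of $M_2,\dots,M_q$.

The jobs of a phase are released at its beginning and due at its end.

A *round* consists of a test of $(M_1,M_2)$, a gap, and tests of $(M_2,M_3),\dots,(M_q,M_1)$, in this order. A *period* consists of $z$ rounds. It also has $3z$ *item jobs*, released at its beginning and due at its end, which are single operations on $M_1$ of lengths $a_1,\dots,a_{3z}$. The instance consists of $R$ periods. Thus $p\le B$ and $n=O(z^2R^2)$.

Suppose that a partition exists. Process the phases one after another, filling each gap on $M_1$ with one set of the partition. A test takes time $\Lambda+\eta$ and a gap takes time $B$. Hence $L^*\le Rzq\eta=R/2$.

Suppose now that there is no partition and that some schedule has $L_{\max}<R$. Let $I_h(t)$ be the idle time of $M_h$ in $[0,t]$. Let $\xi_1(t)$ be the length of the item jobs completed by $t$ minus the length of the gaps ending by $t$. Put $\xi_h=0$ for $h=2,\dots,q$.

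In a test of $(M_h,M_{h+1})$ beginning at $s$, choose a time $t\in[s+R,s+R+B]$ at which no item job is partly processed. By then, the jobs of all earlier phases are complete, and those of later phases have not been released. For $g\in\{h,h+1\}$, let $y_g$ be the work done on $M_g$ for the jobs of this test by time $t$. Then

$$t-I_g(t)=s+\xi_g(t)+y_g.$$

Since $y_h\ge y_{h+1}$, we obtain

$$I_h(t)+\xi_h(t)\le I_{h+1}(t)+\xi_{h+1}(t).\tag{3}$$

Let $t_1<\dots<t_q$ be the times chosen in one round. Idle times do not decrease, so (3) gives

$$I_1(t_1)+\xi_1(t_1)\le I_2(t_1)\le I_2(t_2)\le\dots\le I_q(t_q)\le I_1(t_q)+\xi_1(t_q).$$

Consequently, $I_1(t_q)-I_1(t_1)\ge B-b$, where $b$ is the length of the item jobs processed in $[t_1,t_q]$. These jobs belong to the current period, since those of earlier periods are complete by $t_1$ and those of later periods have not been released.

The $z$ rounds of a period thus determine disjoint sets of its items. As there is no partition, one of these sets has $b\le B-1$. So $M_1$ is idle for at least one time unit in each period. If the last period ends at $T$, then $M_1$ has total load $T$ and cannot finish before $T+R$. This contradicts $L_{\max}<R$.

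An estimate that deviates from $L^*$ by less than $R/4$ therefore decides 3-PARTITION. Finally,

$$n^{1/2-\varepsilon}p=O(zB\,R^{1-2\varepsilon})<R/4$$

for a suitable $R$ that is polynomial in $zB$. □

## 4. Flow Shops

By Theorem 1, losses cannot add up in this way when the routes are acyclic. We will instead nest copies of a hard instance inside each other. We first introduce two auxiliary problems and a discrete model of the flow shop.

### 4.1. Two Auxiliary Problems

In HALVING, we are given elements $e$ with weights $w_e\in\{1,3\}$ and two partitions $\mathcal P$ and $\mathcal Q$ of the elements. Every block has at most four elements and even weight. The question is whether some set $S$ contains exactly half of the weight of every block.

In FILLING, we are given a row of bins with integer capacities, and items with positive integer sizes at most $16^{10}$. Each item has an interval of admissible bins, and the total size equals the total capacity. The question is whether all bins can be filled exactly.

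FILLING is a case of scheduling with interval restrictions, whose hardness is known; see [21], from which we take the idea of sorting by exchanges of neighbors. We include a proof of the form needed here.

**Lemma 4.** *HALVING and FILLING are NP-hard.*

**Proof.** By Schaefer's theorem [22], it is NP-hard to decide whether Boolean variables can be set so that each of a given list of quadruples has exactly two true entries.

For each occurrence $o$ of a variable and each sign, create a block $\{z_o^\pm,a_o^\pm,b_o^\pm,c_o^\pm\}$ of $\mathcal Q$ with weights $3,1,1,1$. Let $o'$ be the cyclically next occurrence of the same variable. The partition $\mathcal P$ consists of the pairs

$$\{z_o^+,z_o^-\},\qquad\{b_o^+,c_{o'}^-\},\qquad\{b_o^-,c_{o'}^+\}$$

and, for each quadruple, the set of its four elements $a_o^+$ and the set of its four elements $a_o^-$.

A set $S$ halves a block of $\mathcal Q$ exactly when it takes either the element of weight 3 or the other three. Call $o$ true if $a_o^+\in S$. The pairs require that the two signs make opposite choices and that $o$ and $o'$ have the same value. The remaining blocks require exactly two true entries in each quadruple. Hence HALVING is NP-hard.

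We now reduce HALVING to FILLING. The row of bins is a concatenation of lists. The first list has one bin for each block of $\mathcal P$, the last has one for each block of $\mathcal Q$, and every other list has one for each element.

In the second list, the elements are grouped by their blocks of $\mathcal P$, in the reverse order of the first list. Each further list of elements arises from the preceding one by exchanging two neighbors and then reversing the list. After polynomially many lists, the elements are grouped by their blocks of $\mathcal Q$. The last list has these blocks in the reverse order.

For each element $e$ and each two consecutive lists, a *wire* joins the two bins that represent $e$ or its block. The wires between two consecutive lists split into at most four strictly nested families. Indeed, next to a list of blocks, we put the elements of each block into different families. Elsewhere, it suffices to separate one of the two exchanged elements from the rest. Give these families the colors 1–4 and 5–8 for alternate pairs of lists. Wires of one color then have distinct ends and are nested or disjoint.

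Put $\sigma_c=16^9+16^c$. A wire of color $c$ for element $e$ yields a small item of size $\sigma_c$ and a large item of size $\sigma_c+w_e$. Both are admissible on the interval spanned by the wire. The wire contributes $\sigma_c+w_e/2$ to the capacity of each of its ends. All capacities are integers.

Every bin meets at most four wires, so it holds at most four items, and their sizes add without carries in base 16. An exactly filled bin therefore contains one item of each color incident with it and no other item. By induction on the length of a wire, its two items lie in its two ends: any interior bin that needs this color is served by a shorter wire.

The last digit now shows that the bin of an element holds one small and one large item. Thus the large items of $e$ lie either all at left ends or all at right ends. Let $S$ be the set of elements of the first kind. The bins of the first and last lists are filled exactly if and only if $S$ halves all blocks. Conversely, a halving set gives an exact filling in this way. □

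### 4.2. Step Instances

A *step instance* on $q$ machines has a sequence of steps $1,2,\dots$ and jobs with the route $(M_1,\dots,M_q)$. Job $j$ has a window of steps $[a_j,b_j]$. Step $t$ has a capacity $c_h(t)\ge0$ on $M_h$, and the capacities of each machine sum to its total load.

An *assignment* places each operation in a step of its job's window, so that the steps do not decrease along the job. Let $x_h(t)$ be the length assigned to $M_h$ in the steps $1,\dots,t$ minus the capacity of these steps. Thus $x_h(0)=0$. The *imbalance* of the assignment is

$$\max_{h,s,t}|x_h(t)-x_h(s)|.$$

**Lemma 5.** *Fix $m\ge q$ and $P\ge1$. Given a step instance with lengths at most $P$ and an integer $E\ge2P$, one can construct an instance of $Fm\mid r_j\mid L_{\max}$ with $p\le P$, in time polynomial in $E$ and the size of the step instance, such that:*

*(a) if some assignment has imbalance at most 1, then $L^*\le m(2P+3)$;*

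*(b) if no assignment has imbalance at most $E$, then $L^*>E/2$.*

*The same holds for any shop with a route through exactly $q$ machines, all distinct.*

**Proof.** Represent the steps $1,\dots,T$ by consecutive time intervals $[\theta_{t-1},\theta_t)$, with $\theta_0=0$. The interval of step $t$ consists of segments of lengths $c_1(t),\dots,c_q(t)$, followed by a buffer of length $E$. Put $r_j=\theta_{a_j-1}$ and $d_j=\theta_{b_j}-E$.

For each $h\le q$, cut the time outside the $h$-th segment of each step into pieces of length at most 1. For each piece, add a *filler*: a single operation of that length on $M_h$, released at the beginning of the piece and due at its end. Each of the $q$ machines now has load $\theta_T$. This is the instance for the last sentence of the lemma. To obtain a flow shop, give every job its missing operations, each of length $1/n$.

(a) The target of a filler is its release date. Lay the operations assigned to $M_h$ in step $t$ end to end from the beginning of the $h$-th segment. The target of each is its starting point or the end of the segment, whichever is earlier. An added operation receives the target of the nearest original operation of its job. All targets of job $j$ lie in $[r_j,d_j]$ and do not decrease along the job.

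Consider a machine $M_h$ and a time interval. The fillers with targets in this interval exceed its time outside the $h$-th segments by at most 1. The $h$-th segments contained in it come from consecutive steps, so together they are overloaded by at most 1. At most two other $h$-th segments meet the interval, and each contributes at most its overlap plus $P$. The added operations contribute at most 1. Lemma 3 applies with $D=2P+3$.

(b) Take a schedule with $L_{\max}\le E/2$ and delete the added operations. Assign each operation of the step instance to the step in which it starts. The buffers ensure that this respects the windows.

On $M_h$, the operations assigned to the steps $1,\dots,t$ and the fillers of these steps have total length $\theta_t+x_h(t)$. They end by $\theta_t+E/2$, so $x_h(t)\le E/2$. The remaining work has length $\theta_T-\theta_t-x_h(t)$ and is done within $[\theta_t,\theta_T+E/2]$. Hence $x_h(t)\ge-E/2$, and the imbalance is at most $E$. □

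### 4.3. Two Machines

**Lemma 6.** *From an instance $I$ of FILLING and an integer $E\ge2$, one can construct in time $(|I|E)^{O(E^2)}$ a step instance on two machines with lengths at most $16^{10}$. If $I$ is solvable, some assignment has imbalance 0. Otherwise, every assignment has imbalance greater than $E$.*

**Proof.** Let $I$ have $y$ items and $z$ bins with capacities $\gamma_1,\dots,\gamma_z$. We define *gadgets* with a depth $i\ge0$ and a parameter $a\in\{-E,\dots,E\}$. A gadget of depth 0 is one step with zero capacities and no jobs. For $i\ge1$, put

$$\rho=\frac{a+2E}{3E}\in[1/3,1].$$

The gadget has an *own step* with capacities $(\gamma_b,\rho\gamma_b)$ for each bin $b$. It has an *own job* with lengths $(w,\rho w)$ for each item of size $w$. The window of this job runs from the own step of its first admissible bin to that of its last.

Between any two consecutive own steps, we insert $2y+1$ *bundles*. A bundle is a concatenation of gadgets of depth $i-1$, one for each value of the parameter. The step instance is a gadget of depth $12E^2$ and parameter 0.

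If $I$ is solvable, assign both operations of each job to the own step of the bin that holds its item. The imbalance is 0.

Suppose that $I$ is not solvable and that some assignment has imbalance at most $E$. Define

$$\Phi(t)=(x_1(t)+2E)^2-6E\,x_2(t).$$

Then $\Phi(0)=4E^2$ and $\Phi(t)\le15E^2$ for all $t$.

Call a gadget with steps $t+1,\dots,t'$ *good* if its parameter is $x_1(t)$ and no job from outside the gadget has an operation in these steps. The whole instance is good. We show that a good gadget of depth $i\ge1$ contains a good gadget of depth $i-1$ that begins directly after a step $\tau$ with $\Phi(\tau)\ge\Phi(t)+1$. Applying this $12E^2$ times gives a contradiction.

The own jobs have $2y$ operations. Between the own steps $b$ and $b+1$, we can therefore choose a bundle that receives none of them. Let $\tau_b$ be the step preceding this bundle, and put $\tau_0=t$ and $\tau_z=t'$.

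Place an item in bin $b$ if the first operation of its job lies in $(\tau_{b-1},\tau_b]$. This respects the admissible intervals, so it is not an exact filling. Hence, for some $b<z$, the content of the first $b$ bins differs from their capacity. For $h=1,2$, let $\xi_h$ be the total size of the items whose $h$-th operation lies in a step at most $\tau_b$, minus $\gamma_1+\dots+\gamma_b$. Then $\xi_1$ is a non-zero integer, and $\xi_1\ge\xi_2$.

Let $\tau$ be the step preceding any gadget of the bundle chosen for this $b$. Outside jobs have no operation in $(t,\tau]$, and every smaller gadget contained in $(t,\tau]$ contributes equal load and capacity. Therefore,

$$x_1(\tau)=a+\xi_1,\qquad x_2(\tau)=x_2(t)+\rho\xi_2.$$

Since $6E\rho=2(a+2E)$, it follows that

$$\Phi(\tau)-\Phi(t)=\xi_1^2+2(a+2E)(\xi_1-\xi_2)\ge1.$$

The integer $a+\xi_1$ lies in $[-E,E]$, and the gadget of the bundle with this parameter is good. □

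### 4.4. Four Machines

With four machines, $E+1$ levels of nesting suffice. Each job can start in the first or in the second half of the steps. At every level, we will find a place with a surplus of jobs that start in the first half, and these surpluses add up on $M_1$. An assignment could avoid a surplus by replacing jobs of one level with jobs of another. The other machines prevent this: in certain steps, $M_2$ and $M_4$ fix the amount of work, and $M_3$ controls its composition.

**Lemma 7.** *From an instance $I$ of HALVING and an integer $E\ge2$, one can construct in time $(|I|E)^{O(E)}$ a step instance on four machines with lengths at most 3. If $I$ is solvable, some assignment has imbalance at most 1. Otherwise, every assignment has imbalance greater than $E$.*

**Proof.** *Step 1: Notation.* Number the blocks $1,\dots,z$, with those of $\mathcal P$ first. Let $o_e<f_e$ be the numbers of the two blocks containing $e$, and put

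$$O_b=\{e:o_e\le b<f_e\},\qquad v_e=(f_e-o_e)w_e\le zw_e.$$

We write $w(S)$, $v(S)$, and so on, for sums over a set $S$. Let the totals of $w$ and $v$ be $2B$ and $2V$, so that $V\le zB$. Every $w(O_b)$ is even, one of the sets $O_b$ contains all elements, and $v(S)=\sum_b w(S\cap O_b)$.

Consecutive sets $O_b$ differ by one block. Hence $S$ solves $I$ if and only if $w(S\cap O_b)=w(O_b)/2$ for all $b$. Call $S$ *heavy at $b$* if $w(S\cap O_b)\ge w(O_b)/2+1$. If $I$ is not solvable and $S$ is nowhere heavy, then

$$w(S)\le B,\qquad v(S)\le V-1.\tag{4}$$

Set

$$K=E+1,\quad U=\max\{K,B,z,10\},\quad k=U^{13},\quad R=U^9,\quad\delta=U^{-6}.$$

*Step 2: Construction.* We define a sequence of *events*. A *group* of level $K+1$ is empty. A group of level $i\le K$ consists of $k$ *copies* followed by one event, its *check*. A copy consists of one event for each block $1,\dots,z$, with a group of level $i+1$ inserted between any two consecutive ones.

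Take one group of level 1 and number its events $1,\dots,T$. The step instance has $2T$ steps. Event $t$ has the *early step* $t$ and the *late step* $2T+1-t$.

Each copy in a group of level $i$ has one job $j$ of level $i$ for each element $e$, with $w_j=w_e$ and $v_j=v_e$. This job *opens* at the copy's event for block $o_e$ and *closes* at its event for block $f_e$. Its window runs from the early step of its closing event to the late step of its opening event. Its lengths are

$$(w_j,\ w_j,\ \beta_j,\ w_j),\qquad\beta_j=(1-i/K)\,w_j+\delta v_j.$$

Since $\delta z\le1/K$, we have $0<\beta_j\le w_j$.

The capacities are obtained by adding the following contributions of all jobs:

- half of each of the four lengths goes to the late step of the opening event;
- the other half of the first length goes to the early step of the closing event;
- the other halves of the last three lengths go to the early step of the check of the job's group.

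In particular, $M_2$ and $M_4$ have equal capacities in every step.

*Step 3: Solvable instances.* Let $S$ solve $I$. For a job whose element is outside $S$, assign all operations to the late step of its opening event. For any other job, assign the first operation to the early step of its closing event and the rest to the early step of its group's check.

All loads equal the capacities, except for the terms $\delta v_j$ on $M_3$ in late steps. As $v(S)=V$, these terms also have the correct total in each copy. A boundary between steps separates the late steps of at most $K$ copies. Hence $|x_3(t)|\le K\delta V\le1/2$, and the imbalance is at most 1.

*Step 4: The first machine.* From now on, suppose that $I$ is not solvable and that some assignment has imbalance at most $E$. Call a job *early* if its first operation lies in a step at most $T$. Call a copy *heavy* (at $b$) if the set of its early jobs is heavy somewhere (at $b$).

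For $0\le t\le T$, a job is *closed at $t$* if it closes at an event at most $t$. It is *open at $t$* if it opens at an event at most $t$ and is not closed at $t$. Let $y(t)$ be the weight of the early open jobs minus half the weight of all open jobs. Let $\zeta(t)$ be the weight of the early closed jobs whose first operation lies after step $t$.

Consider the steps $t+1,\dots,2T-t$ on $M_1$. Their capacity is the weight of the jobs that open after $t$ plus half the weight of the open jobs. They receive all jobs that open after $t$, all early open jobs, and the jobs counted by $\zeta(t)$. Thus

$$y(t)+\zeta(t)\le E.\tag{5}$$

At most one copy of each level has open jobs. Therefore $y(t)\ge-KB$, and $\zeta(t)\le E+KB$.

We will find nested groups $g_1,\dots,g_{K+1}$ of levels $1,\dots,K+1$ with the following property: $g_{i+1}$ lies between the events for blocks $b$ and $b+1$ in a copy of $g_i$ that is heavy at $b$. At the position $t$ of the empty group $g_{K+1}$, the open jobs are exactly the corresponding sets $O_b$ of these $K$ copies. Then $y(t)\ge K>E$, contradicting (5).

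*Step 5: The invariant.* Let $g$ be a group of level $i$ with events $t+1,\dots,t'$. Call a job *old* if it is closed at $t$. We say that $g$ *serves* a job if the second operation of the job lies in one of the steps $t+1,\dots,t'$. A served job is early, and it is either old or comes from a copy contained in $g$.

Put $F(t)=\sum_{\tau\le t}(c_1(\tau)-c_2(\tau))$. The early old jobs whose second operation lies after step $t$ have weight

$$F(t)+x_1(t)-x_2(t)+\zeta(t)\le F(t)+3E+KB\le F(t)+2U^2.$$

Let $Y(g)$ consist of those among them whose second operation lies after step $t'$. Define

$$s(g)=F(t)+2U^2-w(Y(g)).$$

Then the old jobs served by $g$ have weight at most $s(g)$. Let $\kappa(g)$ be the weight of the jobs of level less than $i$ served by $g$. We maintain

$$s(g)\le4iU^{10},\qquad\kappa(g)\le3U^5.\tag{6}$$

The group of level 1 has $s=2U^2$ and $\kappa=0$. Assume now that (6) holds for a group $g$ of level $i\le K$. In particular, $s(g)\le4U^{11}$.

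*Step 6: The check.* Let $A$ be the set of jobs whose second operation lies in step $t'$, the early step of the check of $g$. This step has capacities

$$c_2(t')=kB,\qquad c_3(t')=(1-i/K)kB+\delta kV.$$

Thus $|w(A)-kB|\le E$.

A job outside $A$ whose third operation lies in step $t'$ has its second operation, but not its fourth, in a step before $t'$. Such jobs have total weight at most $x_2(t'-1)-x_4(t'-1)\le2E$. Since $\beta_j\le w_j$, we get $\beta(A)\ge c_3(t')-3E$. With $\pi_j=\beta_j-(1-i/K)w_j$, this gives

$$\pi(A)\ge\delta kV-4E.\tag{7}$$

Split $A$ into the set $A^-$ of jobs of level less than $i$, the set $A^+$ of jobs of level greater than $i$, the set $A_0$ of old jobs of level $i$, and the sets $A_1,\dots,A_k$ of jobs of level $i$ from the $k$ copies of $g$. We have $w(A^-)\le\kappa(g)$ and $w(A_0)\le s(g)$. Moreover,

$$\pi_j\le w_j\ \text{ on }A^-,\qquad\pi_j=\delta v_j\ \text{ on }A_0,\dots,A_k,\qquad\pi_j\le\delta v_j-w_j/K\le0\ \text{ on }A^+.$$

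Using $v_j\le zw_j$, we draw two conclusions from (7):

$$w(A^+)\le K\bigl(4E+\kappa(g)+\delta z(kB+E)\bigr)\le2U^{10},\tag{8}$$

$$\sum_{a=1}^k v(A_a)\ge kV-\frac{4E+\kappa(g)}{\delta}-z\,s(g)\ge kV-5U^{12}.\tag{9}$$

All jobs of $A$ are early. If fewer than $R$ copies of $g$ were heavy, then (4) would bound the sum in (9) by

$$k(V-1)+R(V+1)\le kV-U^{13}+2U^{11}<kV-5U^{12}.$$

Hence at least $R$ copies of $g$ are heavy.

*Step 7: The next group.* In each of the last $R$ heavy copies, choose a group of level $i+1$ at a position where the copy is heavy. These groups serve disjoint sets of jobs, all of which are served by $g$. The jobs of level at most $i$ served by $g$ have weight at most $s(g)+2kB\le3U^{14}$. So one of the chosen groups, say $g'$, satisfies

$$\kappa(g')\le3U^{14}/R=3U^5.$$

Let $g'$ lie in copy $a$, directly after event $\tau$. Complete groups contribute nothing to $F$, and the jobs of level $i$ in one copy contribute at most $B$. Thus $F(\tau)\le F(t)+aB$.

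The set $Y(g')$ contains the disjoint sets $Y(g),A^-,A_0,A_1,\dots,A_{a-1}$. At most $R$ of the copies $a,\dots,k$ are heavy, so (4) gives

$$w(A_a)+\dots+w(A_k)\le(k-a+1)B+RB.$$

Together with (8) and $w(A)\ge kB-E$, this yields

$$w(Y(g'))\ge w(Y(g))+aB-(E+B+RB+2U^{10})\ge w(Y(g))+aB-4U^{10}.$$

Therefore $s(g')\le s(g)+4U^{10}$, and $g'$ satisfies (6). By induction, we obtain the nested groups required in Step 4. □

**Theorem 3.** *Let $m\ge2$ be fixed, and consider the problem $Fm\mid r_j\mid L_{\max}$.*

*(a) Unless P = NP, there is no estimate with constant error.*

*(b) Under ETH, there is no estimate with error $o(\sqrt{\log n/\log\log n})$.*

*(c) Under ETH, if $m\ge4$, there is no estimate with error $o(\log n/\log\log n)$.*

*Statements (a) and (b) also hold for every shop whose routing graph has an arc. Statement (c) also holds for every acyclic shop with $\ell\ge4$.*

**Proof.** Combine Lemmas 4 and 5 with Lemma 6 for (a) and (b), and with Lemma 7 for (c). For any sufficiently large $E$, a 3-SAT formula is transformed into an instance with $p=O(1)$. If the formula is satisfiable, then $L^*=O(1)$; otherwise, $L^*>E/2$. The constants do not depend on $E$.

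For (a), an estimate with constant error distinguishes the two cases once $E$ is a large enough constant. The transformation then takes polynomial time.

For (b) and (c), let the formula have $v$ variables and put $E=\lceil v^{1/3}\rceil$. The construction time, and hence $n$, is at most $2^{O(E^2\log E)}$ in (b) and at most $2^{O(E\log E)}$ in (c). In both cases, the assumed error is $o(E)$ and the total running time is $2^{o(v)}$. For large $v$, the estimate thus decides satisfiability, contrary to ETH.

The statements for general shops follow in the same way from the last sentence of Lemma 5. □

## 5. Conclusions

Every fixed shop has a polynomially solvable dual problem, and the accuracy that such a dual can reach depends on the routing graph. If the graph has a cycle, the dual (2) determines the optimal maximum lateness within $O(\sqrt n)\,p_{\max}$, and the exponent $1/2$ is optimal unless P = NP. If the graph is acyclic, the error is $O(\log n)\,p_{\max}$. Under ETH, this is optimal up to a factor $O(\log\log n)$ as soon as one route has four machines. Unless P = NP, an error $O(p_{\max})$ is achievable exactly when no route has a second machine.

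Two gaps remain in the acyclic case. One is the factor $\log\log n$ just mentioned. The other concerns routes with at most three machines, including the flow shops $F2$ and $F3$. For these, our bounds under ETH leave the range between $\sqrt{\log n/\log\log n}$ and $\log n$ open.
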